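# Minimax Deviation Bounds for General Functions of Heavy-Tailed Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded difference inequalities for heavy tails control a function $f$ of $n$ independent variables through its centered conditional versions. They contain a term caused by one large observation. For a sum, robust estimators remove this term. We show that for general functions no estimator removes it, and we determine what is gained from $m$ additional i.i.d. observations.

If the conditional versions have $p$-th absolute moments at most one, $1<p\le 2$, the minimax probability of missing $\mathbb Ef$ by more than $t\ge n^{1/p}$ is
$$(n/t^p)^{\lfloor m/2\rfloor+1},$$
up to factors depending only on $m$ and $p$. The lower bound holds for a function known to the estimator, a multiple of the rank of a matrix over a finite field. For $1\le\log(1/\delta)\le n/100$, we also show that the accuracy available for sums at confidence $1-\delta$, which is sub-Gaussian when $p=2$, is attainable exactly when $m+1$ is at least of order $\log(1/\delta)$. In the large deviation range we obtain corresponding results for polynomial tails of index $c>1$, $c\neq2$, and for sub-Weibull tails.

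## 1. Introduction

A concentration inequality says that a statistic is a good estimator of its own expectation. For general functions of independent variables, the standard result is the bounded difference inequality (McDiarmid, 1998). Kontorovich (2014) and Maurer & Pontil (2021) relaxed its boundedness assumption to sub-Gaussian and sub-exponential conditions.

Li & Liu (2024) consider heavy tails. They assume that, whenever all arguments but one are frozen, the centered function has tail at most $e^{-h(t)}$. Their bounds add heavy terms, among them $ne^{-h(t)}$, to a sub-Gaussian term, and they leave infinite variance open. Later work gives Fuk–Nagaev bounds under conditional moment assumptions (Mollenhauer & Fiedler, 2025). Eshima et al. (2026) give one-sided exponential bounds that allow infinite variance for functions bounded above, and they survey other recent results.

These results concern the statistic $f(X)$ itself, and sums show that the term $ne^{-h(t)}$ is then unavoidable. For sums, however, it is a defect of the estimator. The same $n$ observations give sub-Gaussian accuracy under finite variance alone (Catoni, 2012; Devroye et al., 2016), and an analogous rate under lower moments (Bubeck et al., 2013). This suggests asking how far the bounds of Li & Liu (2024) can be improved when *any* estimator of $\mathbb Ef$ is allowed.

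Existing methods need many more than $n$ observations. The median of independent evaluations of $f$ and the robust U-statistics of Joly & Lugosi (2016) both use order $n\log(1/\delta)$ observations for confidence $1-\delta$. Estimators built from overlapping subsamples appear in differential privacy (Linder et al., 2025; Steinke & Steinke, 2026), but their aim is to preserve the accuracy of $f(X)$, not to improve its tail. Luo & Barber (2024) prove lower bounds for evaluating a learning algorithm, which apply to procedures that treat it as a black box.

We study the minimax problem with $n+m$ observations and prove three things.

- **A lower bound for a known function** (Theorem 3.1). The rank of a random matrix over a finite field has conditional versions with the required tails, yet no estimator escapes the heavy term.
- **The exact order for every fixed $m$** (Theorems 3.2 and 3.3). Under moment or polynomial tail assumptions, in the ranges stated there, the best possible heavy term is the original one raised to the power $\lfloor m/2\rfloor+1$. The constants do not depend on $n$, and infinite variance is allowed.
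- **The optimal number of extra observations** (Section 3.3). Under a moment assumption, order $\log(1/\delta)$ extra observations are necessary and sufficient for the accuracy available for sums, as long as $1\le\log(1/\delta)\le n/100$.

Section 2 fixes notation, Section 3 states the results, and Section 4 applies them to learning algorithms. Section 5 concludes. The proofs are in the Appendix and do not use the theorems of Li & Liu (2024).

## 2. Preliminaries

Let $n\ge1$, $m\ge0$ and $N=n+m$. Let $X_1,\dots,X_N$ be i.i.d. with unknown law $\mu$ on $\mathcal X$. We write $X=(X_1,\dots,X_n)$ and call the last $m$ observations *spare*. For measurable $f:\mathcal X^n\to\mathbb R$, the target is $\bar f=\mathbb Ef(X)$. Throughout,
$$d=\lfloor m/2\rfloor+1,\qquad 1<p\le2,\qquad p^*=p/(p-1).$$

**Definition 2.1** (Maurer & Pontil, 2021). For $x\in\mathcal X^n$ and $k\in[n]$, the $k$-th centered conditional version of $f$ is
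$$f_k(X)(x)=f(x_1,\dots,X_k,\dots,x_n)-\mathbb Ef(x_1,\dots,X_k,\dots,x_n).$$

**Definition 2.2.** For an increasing function $h$, the class $\mathcal H_h$ consists of the pairs $(f,\mu)$ with
$$\mathbb P(|f_k(X)(x)|>s)\le e^{-h(s)}\quad\text{for all }k,\ x\text{ and }s\ge1.$$
The class $\mathcal M_p$ consists of the pairs with $\mathbb E|f_k(X)(x)|^p\le1$ for all $k$ and $x$.

The first condition is the tail assumption of Li & Liu (2024), imposed on both tails and beyond unit scale.

**Definition 2.3.** The minimax deviation probability of a class $\mathcal C$ is
$$\mathcal R_m(t;\mathcal C)=\sup_{\mathcal X,f}\ \inf_T\ \sup_{\mu:(f,\mu)\in\mathcal C}\mathbb P\big(|T(X_1,\dots,X_N)-\bar f|>t\big).$$

The estimator $T$ may therefore depend on $f$, $t$ and $\mathcal C$ in any way.

Our upper bounds use two quantities. For $\tau>0$ and $a\ge1$, put $W=|f_k(X)(x)|/\tau$ and $\psi(y)=\min(y^2,y^p)$, and define
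$$\pi(\tau)=\sup_{k,x}\mathbb E(W-1)_+,\qquad \Lambda(\tau,a)=\sup_{k,x}\mathbb E\big[\psi(aW)e^{a\min(W,1)}\big].$$
The second is a variant of the truncated moment used by Bakhshizadeh et al. (2023) and Li & Liu (2024). For an integer $M\ge1$ we consider the condition
$$n\Lambda(\tau,a)\le aM.\tag{1}$$
The notation $\asymp_{m,p}$ means equality up to positive factors depending only on $m$ and $p$.

## 3. Results

Section 3.1 gives general lower and upper bounds, and Section 3.2 shows that they match for concrete tails. Section 3.3 lets $m$ grow.

### 3.1. Main Results

**Theorem 3.1.** *Let $1\le j\le n$ be an integer, let $q\ge8n/j$ be a prime power, and let $\tau>0$. Take $\mathcal X=\mathbb F_q^n$ and*
$$f(x_1,\dots,x_n)=\tau\,\mathrm{rank}(x_1,\dots,x_n).$$
*There is a finite family $\mathcal P$ of laws on $\mathcal X$ with the following properties.*

*(i) For every $\mu\in\mathcal P$, we have $(f,\mu)\in\mathcal M_p$ if $q\ge2\tau^p$, and $(f,\mu)\in\mathcal H_h$ if $\tau\ge1$ and $q\ge\max(\tau,e^{h(\tau)})$.*

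*(ii) Let $w=d$ if $j=1$, and $w=m+j$ otherwise. Every estimator $T$ satisfies*
$$\max_{\mu\in\mathcal P}\mathbb P\Big(|T-\bar f|>\frac{j\tau}3\Big)\ge\frac14\,\mathbb P\big(\mathrm{Bin}(N,1/q)\ge w\big)\ge\frac14\Big(\frac n{4wq}\Big)^w.$$

**Remarks.**

(1) The function is symmetric, and it is monotone and submodular in the set of its arguments. Adding these assumptions cannot improve the minimax bounds below.

(2) For $j=1$, the estimator must decide whether the data are uniform or lie in an unknown hyperplane apart from rare outliers. Suppose that all but $w$ specified observations lie in a hyperplane. Explaining these $w$ as outliers costs about $q^{-w}$. Explaining the hyperplane as a coincidence costs about $q^{-(m+1-w)}$. The costs balance at $w=(m+1)/2$. This is the same count by which $m$ check symbols correct at most $m/2$ errors (Singleton, 1964).

The next result shows that the power $d$ is attainable.

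**Theorem 3.2.** *For every $f,m,M,p,\tau$ there is an estimator $T$ such that, whenever (1) holds for some $a\ge1$,*
$$\mathbb P(|T-\bar f|>C\tau)\le4e^{-aM}+C\,(n\pi(\tau))^{d}.$$
*The constant $C$ depends only on $m$, $M$ and $p$.*

The estimator uses only the values of $f$ at $n$-tuples of distinct observations.

### 3.2. Heavy-tailed Distributions

**Theorem 3.3.** *Let $n\ge1$ and $m\ge0$.*

*(i) For $1<p\le2$ and $t\ge n^{1/p}$,*
$$\mathcal R_m(t;\mathcal M_p)\asymp_{m,p}(n/t^p)^{\lfloor m/2\rfloor+1}.$$

*(ii) Let $h(s)=c\log s$. Suppose either that $1<c<2$ and $t\ge n^{1/c}$, or that $c>2$ and $t\ge C_{m,c}\sqrt{n\log(en)}$ for a sufficiently large constant $C_{m,c}$. Then*
$$\mathcal R_m(t;\mathcal H_h)\asymp_{m,c}\big(ne^{-h(t)}\big)^{\lfloor m/2\rfloor+1}.$$

**Remarks.**

(1) Martingale differences satisfy $\mathbb E|\sum D_k|^p\le2\sum\mathbb E|D_k|^p$ (von Bahr & Esseen, 1965). Hence $\mathbb P(|f(X)-\bar f|>t)\le2n/t^p$ on $\mathcal M_p$. For $m=0$, the statistic $f(X)$ is therefore minimax optimal up to constants. It remains so when one spare observation is available.

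(2) Each further pair of spare observations raises the power by one. Two spare observations already give the order $(n/t^p)^2$, for which the median of independent evaluations uses $3n$ observations.

(3) For $c>2$ and $m=0$, part (ii) identifies the term $n/t^c$ in Theorem 3.7 of Li & Liu (2024) as the limit for all estimators.

### 3.3. Refined Results

The constants in Theorem 3.2 grow with $m$. For large $m$ we use a different estimator. Suppose that $24M\le\min(m,n)$.

For $R\subset[n]$ with $|R|\le2M$, consider the following game between two players, Min and Max, who see all the data.

1. The arguments of $f(X)$ indexed by $R$ are erased.
2. The first $24M$ spare observations are offered in order. Min may veto an offer. If Min does not, Max may. Each player has $11M$ vetoes.
3. An offer that is not vetoed fills the first empty argument.
4. When no argument is empty, the game ends and Min pays Max the value of $f$.

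Let $V(R)$ be the value of this game. It is a nested minimum and maximum of finitely many values of $f$. Define
$$T_M=\min_{|R_1|\le M}\ \max_{|R_2|\le M}V(R_1\cup R_2).$$
This estimator depends only on $f$, $M$ and the data.

**Theorem 3.4.** *If $24M\le\min(m,n)$ and (1) holds, then*
$$\mathbb P\big(|T_M-\bar f|>50p^*M\tau\big)\le5e^{-aM}.$$

Together with Theorem 3.1, this gives the order of the minimax exponent uniformly in $m$.

**Corollary 3.5.** *Let $j=m+1\le n$. For sufficiently large constants $C_p$ and $C_\theta$, the following hold.*

*(i) If $t\ge C_p\,n^{1/p}j^{1-1/p}$, then*
$$-\log\mathcal R_m(t;\mathcal M_p)\asymp_p j\log\frac{t^p}{nj^{p-1}}.$$

*(ii) If $h(s)=s^{1/\theta}$ with $\theta\ge1$, and $t\ge C_\theta\,j\,(n/j)^{\theta/(2\theta-1)}$, then*
$$-\log\mathcal R_m(t;\mathcal H_h)\asymp_\theta j^{1-1/\theta}t^{1/\theta}.$$

**Corollary 3.6.** *Let $L=\log(1/\delta)\in[1,n/100]$.*

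*(i) If $m\ge100L$ and $M=\lceil L\rceil+2$, then for every $(f,\mu)\in\mathcal M_p$, with probability at least $1-\delta$,*
$$|T_M-\bar f|\le200p^*\,n^{1/p}L^{1-1/p}.$$

*(ii) For every $A\ge1$ there is $c_A>0$ such that $\mathcal R_m(An^{1/p}L^{1-1/p};\mathcal M_p)\le\delta$ implies $m+1\ge c_AL$.*

**Remarks.**

(1) The rate $n^{1/p}L^{1-1/p}$ is the optimal one for a sum estimated from order $n$ observations (Bubeck et al., 2013; Devroye et al., 2016). For $p=2$ it is the sub-Gaussian rate $\sqrt{nL}$.

(2) For $m=0$, Corollary 3.5(ii) has the threshold $n^{\theta/(2\theta-1)}$ and the exponent $t^{1/\theta}$ of Corollary 3.6 in Li & Liu (2024). In this range, spare observations improve the order of the exponent precisely when $\theta>1$.

(3) The lower bound uses Le Cam's method, a truncated second moment, and the familiar pairwise independence of codewords in a random linear code. Subspaces with outliers are studied over the reals by Hardt & Moitra (2013).

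(4) Both upper bounds rest on Lemma A.2: after a few observations are deleted, the conditional mean of $f$ is stable under every further small deletion. For sample means this property is the resilience of Steinhardt et al. (2018), and repeated deletion resembles the filters of Diakonikolas et al. (2019). For a general function, whether an observation is an outlier depends on which others are present. We deal with this by deleting inclusion-minimal sets.

## 4. Applications

We consider estimating the expected risk of a stable algorithm at a prescribed training size $v$. Let $\ell(S,z)$ be the loss at $z$ after training on $S\in\mathcal X^v$, and let $\mathrm{Risk}=\mathbb E\,\ell((X_1,\dots,X_v),X_{v+1})$.

**Theorem 4.1.** *Suppose that, for every $z$, all centered conditional versions of $S\mapsto\ell(S,z)$ have $L_p$ norm at most $\sigma/v$. Suppose also that $\|\ell(S,X_1)-\mathbb E\ell(S,X_1)\|_p\le\sigma$ for every $S$. If $1\le L\le v/50$, there is an estimator $T$ based on $2v+\lceil100L\rceil$ observations, depending on neither $\sigma$ nor $p$, such that*
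$$\mathbb P\big(|T-\mathrm{Risk}|>400p^*\sigma(L/v)^{1-1/p}\big)\le e^{-L}.$$

The loss may be unbounded, and the algorithm is run only on training sets of size $v$. The median of independent training runs would use order $vL$ observations for the same confidence.

## 5. Conclusion

Under assumptions on the conditional versions alone, the heavy term in a bounded difference inequality reflects a lack of information in the sample. Only more data can reduce it. For moment classes, every two spare observations raise its power by one, and order $\log(1/\delta)$ of them restore the accuracy available for sums.

Our estimators search over many subsamples and are not computationally efficient. We have not determined the sharp constants, or the exact order at tail index $c=2$.

## A. Proofs of Section 3

### A.1. Tools

A *partial mean* is obtained by fixing some arguments of $f$ and integrating the others against $\mu$. When $\sup_{k,x}\mathbb E|f_k(X)(x)|<\infty$, all partial means are finite, as one sees by resampling the integrated arguments one at a time. For $A\subset[n]$, let $g(A)$ be the partial mean with $X_k$ fixed in position $k$ for each $k\in A$. Thus $g(\emptyset)=\bar f$.

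Take any partial mean and put a fresh observation into one integrated position $k$. We call the resulting change $\xi$ an *increment*. It is an average of $k$-th centered conditional versions over the other integrated arguments. By Jensen's inequality, for convex $\varphi$,
$$\mathbb E\varphi(\xi)\le\sup_{k,x}\mathbb E\varphi(f_k(X)(x)).\tag{2}$$
Call a number *large* if its absolute value exceeds $2\tau$, and put $\tilde\xi=\xi\,\mathbb I(|\xi|\le2\tau)$. By (2) and Markov's inequality, an increment is large with probability at most $\pi(\tau)$.

We also use a counting bound. If each of $v$ successive events has conditional probability at most $\rho$ given the past, then at least $K$ of them occur with probability at most $\binom vK\rho^K$.

**Lemma A.1.** *Assume (1) and put $\omega=M/n$. Then $\pi(\tau)\le\omega e^{-a}$, and every increment satisfies, for $s>0$ and $u\ge0$,*
$$\mathbb P(|\xi|>(1+s)\tau)\le\omega e^{-a}s^{-p},\tag{3}$$
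$$\mathbb E\exp\Big(\pm\frac{a+u}{2\tau}\tilde\xi\Big)\le\exp(a\omega e^{3u}).\tag{4}$$

*Proof.* By (1),
$$\mathbb E[W^p\,\mathbb I(W>1)]\le a^{-p}e^{-a}\Lambda(\tau,a)\le\omega e^{-a}.$$
This bounds $\pi(\tau)$. It also gives (3), by (2) with $\varphi(y)=(|y|/\tau-1)_+^p$.

By symmetry it suffices to prove (4) with the plus sign. Let $\beta=(a+u)/(2\tau)$. Let $\varphi(y)=e^{\beta y}$ for $y\le2\tau$, continued by its tangent line beyond $2\tau$. This function is convex, and
$$e^{\beta\tilde\xi}\le\varphi(\xi)+\mathbb I(\xi<-2\tau).$$
Integrating $|\varphi'(y)-\beta|\le\beta\min(\beta|y|,1)e^{\beta\min(|y|,2\tau)}$ gives
$$\varphi(y)\le1+\beta y+\psi(\beta|y|)e^{\beta\min(|y|,2\tau)}.$$
For $|y|=\tau W$ we have $\psi(\beta|y|)\le\frac12(1+u)^2\psi(aW)$ and $\beta\min(|y|,2\tau)\le u+a\min(W,1)$. Conditional versions have mean zero, so (1), (2) and (3) yield
$$\mathbb Ee^{\beta\tilde\xi}\le1+\tfrac12a\omega e^{3u}+\omega e^{-a}\le1+a\omega e^{3u}.\qquad\square$$

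**Lemma A.2.** *Assume (1). With probability at least $1-4e^{-aM}$, there is $B\subset[n]$ with $|[n]\setminus B|\le M$ such that*
$$|g(B\setminus R)-\bar f|\le32p^*M\tau\quad\text{for every }R\subset[n]\text{ with }|R|\le M.$$

*Proof.* **Step 1: a fixed set has a good subset.** For deterministic $B\subset[n]$, let $E_B$ be the event that no $A\subset B$ satisfies both $|B\setminus A|\le3M$ and $|g(A)-\bar f|\le4M\tau$. This event depends only on $X_B=(X_k)_{k\in B}$.

Start from $A=\emptyset$ and scan $k\in B$ in increasing order. Add $k$ to $A$ unless $\xi_k=g(A\cup\{k\})-g(A)$ is large. Given the past, $\xi_k$ is an increment. By (3), at least $3M$ indices are rejected with probability at most
$$\binom n{3M}(\omega e^{-a})^{3M}\le e^{-3aM}.$$
At the end, $g(A)-\bar f=\sum_k\tilde\xi_k$. By (4) with $u=0$, this exceeds $4M\tau$ in absolute value with probability at most $2e^{aM-2aM}$. Hence
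$$\mathbb P(E_B)\le3e^{-aM}.\tag{5}$$

**Step 2: deleting minimal sets.** Put $\tau_r=\tau(1+(12M/r)^{1/p})$ and $\phi(r)=\tau_1+\dots+\tau_r$, with $\phi(0)=0$. Comparison with an integral gives $\phi(3M)\le15p^*M\tau$.

Start with $B=[n]$. While some $R\subset B$ satisfies
$$|g(B)-g(B\setminus R)|>\phi(|R|),$$
choose an inclusion-minimal such $R$ by a fixed rule, and replace $B$ by $B'=B\setminus R$. By minimality, each $k\in R$ has $|g(B)-g(B'\cup\{k\})|\le\phi(|R|-1)$. Therefore
$$|g(B'\cup\{k\})-g(B')|>\tau_{|R|}\quad\text{for every }k\in R.\tag{6}$$

**Step 3: summing over deletion sequences.** Fix a sequence $\mathbf R=(R_1,\dots,R_l)$ of disjoint nonempty sets, with sizes $r_i$. Put $B_i=[n]\setminus(R_1\cup\dots\cup R_i)$. Let $D_{\mathbf R}$ be the event that (6) holds with $(B',R)=(B_i,R_i)$ for every $i$.

Given $X_{B_i}$, the differences in (6) are independent increments. Reveal the observations in $R_l$, then those in $R_{l-1}$, and so on. By (3),
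$$\mathbb P(D_{\mathbf R}\mid X_{B_l})\le\lambda(\mathbf R):=\prod_i\Big(\frac{e^{-a}r_i}{12n}\Big)^{r_i}.$$
We have $\binom nr\le(en/r)^r$, and an integer $K\ge1$ has $2^{K-1}$ compositions. So the sum of $\lambda(\mathbf R)$ over sequences of total size $K$ is at most
$$2^{K-1}(e^{-a}/4)^K=\tfrac12(e^{-a}/2)^K.$$
It follows that more than $M$ indices are deleted with probability at most $e^{-aM}/4$. The sum over all sequences, including the empty one, is at most $5/4$. By (5), the event $E_B$ occurs for the final set $B$ with probability at most
$$\sum_{\mathbf R}\lambda(\mathbf R)\,\mathbb P(E_{B_l})\le\tfrac{15}4e^{-aM}.$$

Outside these two events, the final set $B$ has a subset $A$ as in Step 1. The stopping rule compares both $g(A)$ and $g(B\setminus R)$ with $g(B)$. For $|R|\le M$ this gives
$$|g(B\setminus R)-\bar f|\le2\phi(3M)+4M\tau\le32p^*M\tau.\qquad\square$$

### A.2. Proof of Theorem 3.1

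Let $\mu_0$ be uniform on $\mathcal X$. For each subspace $V$ of codimension $j$, let
$$\mu_V=(1-1/q)\,\mathrm{Unif}(V)+(1/q)\,\mathrm{Unif}(\mathcal X\setminus V).$$
These laws form $\mathcal P$. Note that $q\ge8$.

**Conditional versions.** Freeze all arguments but the $k$-th. They span a proper subspace $U$, and
$$f=\tau\dim U+\tau\,\mathbb I(X_k\notin U).$$
We have $\mu_0(U)\le1/q$. If $V\subset U$, then $\mu_V(U)\ge1-1/q$. Otherwise $U$ lies in a hyperplane that does not contain $V$. This hyperplane contains exactly a fraction $1/q$ of $V$ and of $\mathcal X$, hence also of $\mathcal X\setminus V$. So $\mu_V(U)\le1/q$.

In every case, $f_k(X)(x)$ has the law of $\pm\tau(\zeta-\rho)$, where $\zeta$ is Bernoulli with mean $\rho\le1/q$. Its $p$-th absolute moment is at most $2\tau^p/q$. Its absolute value is at most $\tau$, and it exceeds $\tau/q$ with probability at most $1/q$. This proves (i).

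**Separation of the means.** Take $s\le v$ independent uniform vectors in a space of dimension $v$. The expected number lying in the span of their predecessors is at most
$$\sum_{i=1}^sq^{i-1-v}\le\frac1{q-1}\le\frac17.\tag{7}$$
Thus the expected rank under $\mu_0$ is at least $n-1/7$. Under $\mu_V$, the rank is at most $n-j$ plus the number of arguments outside $V$, so its expectation is at most $n-j+j/8$. The values of $\bar f$ therefore differ by more than $2j\tau/3$.

Let $P_0=\mu_0^{\otimes N}$, let $P_1$ be the average of $\mu_V^{\otimes N}$ over $V$, and let $D=dP_1/dP_0$. Let $\mathcal E$ be the event that $T$ is more than $j\tau/3$ below the mean of $f$ under $\mu_0$. The error exceeds $j\tau/3$ on $\mathcal E$ under $\mu_0$, and on $\mathcal E^c$ under every $\mu_V$. So the maximum in (ii) is at least
$$\tfrac12\big(P_0(\mathcal E)+P_1(\mathcal E^c)\big)\ge\tfrac12\,\mathbb E_0\min(1,D).$$
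Put $b=\mathbb P(\mathrm{Bin}(N,1/q)\ge w)$. We show that $\mathbb E_0\min(1,D)\ge b/2$.

**The case $j=1$.** There are $Q=(q^n-1)/(q-1)\ge q^{n-1}$ hyperplanes. The density $d\mu_V/d\mu_0$ equals $q-1$ on $V$ and $1/(q-1)$ off $V$. Let $w_V$ count the observations outside $V$, and set
$$Y_V=(q-1)^{N-2w_V}\,\mathbb I(w_V\ge d),\qquad Y=Q^{-1}\sum_VY_V\le D.$$
A change of measure gives $\mathbb E_0Y_V=b$. Since $2d\ge m+1$, we have $Y_V\le(q-1)^{n-1}\le Q$.

Under $\mu_0$, membership in one hyperplane is independent of membership in another. The $Y_V$ are therefore pairwise independent under $P_0$, and $\mathbb E_0Y^2\le b+b^2\le2b$. The inequality $\min(1,y)\ge y-y^2/4$ now gives $\mathbb E_0\min(1,Y)\ge b/2$.

**The case $j\ge2$.** Write $\mu_V=(1-\varepsilon)\mathrm{Unif}(V)+\varepsilon\mu_0$, where $\varepsilon=q^{-1}/(1-q^{-j})\in[1/q,1]$. Let $I\subset[N]$ index the observations drawn from the first component. It is independent of $V$, and $\mathbb P(|I|\le n-j)\ge b$.

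Condition on $I=I_0$, where $|I_0|\le n-j$. By (7), the vectors $X_{I_0}$ are linearly independent with probability at least $6/7$. Their law, averaged over $V$, is invariant under invertible linear maps. Given linear independence, it is thus uniform over linearly independent tuples. The other observations are independent of them and uniform. Consequently
$$D\ge D':=\frac67\sum_{|I_0|\le n-j}\mathbb P(I=I_0)\,\mathbb I(X_{I_0}\text{ is linearly independent}).$$
We have $D'\le1$, and (7) gives $\mathbb E_0D'\ge(6/7)^2b\ge b/2$.

**The binomial tail.** Since $w\le N$, the $N$ trials contain $w$ disjoint blocks, each of size at least $n/(2w)$. Put $y=n/(2wq)\le1$. Each block contains a success with probability at least $1-e^{-y}\ge y/2$. Hence $b\ge(n/(4wq))^w$. $\square$

### A.3. Proof of Theorem 3.2

We may assume that $n\pi\le1$, where $\pi=\pi(\tau)$.

An *assignment* is an injective map from a subset of the positions $[n]$ to the sample indices $[N]$. It is *full* if its domain is $[n]$. We identify $A\subset[n]$ with the identity assignment on $A$. An *array* $G$ attaches a real number to every assignment. The *true array* attaches the corresponding partial mean. Its values on full assignments are observed, and its value at $\emptyset$ is $\bar f$.

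Fix an array $G$ and a set $R\subset[n]$, and put $B=[n]\setminus R$.

- Call $R$ *loaded* if its elements can be ordered so that, for each $k\in R$, the difference $G(B\cup I\cup\{k\})-G(B\cup I)$ is large for some set $I$ of elements preceding $k$.
- The *pool* of $R$ is $R\cup\{n+1,\dots,N\}$. For a pool index $i$, consider the assignments that are the identity on $B$ and otherwise use only pool indices smaller than $i$. Call $i$ *bad* if placing it in an empty position of some such assignment causes a large change in $G$.

Call $G$ *tame* if it has the following three properties.

- **(T1)** The conclusion of Lemma A.2 holds with $G$ and $G(\emptyset)$ in place of $g$ and $\bar f$.
- **(T2)** No set $R$ with $d\le|R|\le2M$ is loaded.
- **(T3)** If $1\le|R|<d$, the pool of $R$ has fewer than $d$ bad indices.

**The true array is usually tame.** Lemma A.2 handles (T1).

For (T2), fix an ordered set of size $r$. Given $X_B$ and the preceding observations, each element meets the requirement with probability at most $2^r\pi$. So (T2) fails with probability at most
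$$\sum_{r=d}^{2M}(2^rn\pi)^r\le C(n\pi)^d.$$

For (T3), fix $R$, condition on $X_B$, and reveal the pool in increasing order. Whether an index is bad depends on a number of increments bounded in terms of $m$. By the counting bound, at least $d$ indices are bad with probability at most $C\pi^d$. There are at most $n^d$ choices of $R$.

Altogether, the true array is tame with probability at least $1-4e^{-aM}-C(n\pi)^d$.

**Tame arrays with the same data have close means.** Let $G$ and $G'$ be tame and agree on full assignments. Put
$$\Delta(R)=|G([n]\setminus R)-G'([n]\setminus R)|,\qquad b_r=4(3^r-1).$$
Then $b_r=3b_{r-1}+8$ and $b_r\ge4r$. We prove by induction on $r=|R|\le2M$ that
$$\Delta(R)\le b_r\tau.\tag{8}$$
This holds for $r=0$. Let $r\ge1$ and $B=[n]\setminus R$.

*Case $r<d$.* The pool has $r+m$ indices. By (T3), at most $2(d-1)\le m$ of them are bad for $G$ or for $G'$. Fill the positions in $R$ with $r$ of the others, taken in increasing order. Each step changes each array by at most $2\tau$, and the final values agree. Hence $\Delta(R)\le4r\tau$.

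*Case $r\ge d$.* Write $B+k$ for $B\cup\{k\}$. Let $S$ be the set of $k\in R$ for which $G(B+k)-G(B)$ is large, and define $S'$ likewise from $G'$. If some $k\in R$ lies in neither set, then $\Delta(R)\le(4+b_{r-1})\tau$ and we are done. So assume $S\cup S'=R$.

By (T2), $R$ is not loaded for $G$. Ordering $R$ with $S$ first, we find $k'\in R\setminus S$ such that
$$|G(B+i+k')-G(B+i)|\le2\tau\quad\text{for all }i\in S.$$
Similarly, there is $k\in R\setminus S'$ such that
$$|G'(B+i+k)-G'(B+i)|\le2\tau\quad\text{for all }i\in S'.$$
Then $k\in S\setminus S'$ and $k'\in S'\setminus S$. Consider the sequence
$$G(B),\ G(B+k'),\ G'(B+k'),\ G'(B+k+k'),\ G(B+k+k'),\ G(B+k),\ G'(B+k),\ G'(B).$$
Each of the four steps within one array has size at most $2\tau$. By induction, each of the three steps between the arrays has size at most $b_{r-1}\tau$. This proves (8).

Now let $R$ be the union of the two deleted sets supplied by (T1) for $G$ and $G'$. Then $|R|\le2M$, and (T1) and (8) give
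$$|G(\emptyset)-G'(\emptyset)|\le(64p^*M+b_{2M})\tau.\tag{9}$$

**The estimator.** Let $T$ be the supremum of $G(\emptyset)$ over tame arrays that match the observed values on full assignments. Put $T=0$ if there is no such array. The tame arrays form a finite union of polyhedra, so $T$ is measurable. When the true array is tame, (9) bounds $|T-\bar f|$. $\square$

### A.4. Proof of Theorem 3.3

For part (i), write $c=p$.

**Lower bounds.** Apply Theorem 3.1 with $j=1$, $\tau=3t$, and a power of two $q\in[8\tau^c,16\tau^c)$. All its conditions hold when $t^c\ge n$. The resulting bound is at least a constant times $(n/t^c)^d$.

**Upper bounds.** Apply Theorem 3.2 with $\tau=t/C$ and the following parameters.

First consider $\mathcal M_p$, or polynomial tails with $1<c<2$, where we choose $p=(1+c)/2$. In both cases $\mathbb E\psi(W)\le C_c\tau^{-c}$. In the second case this follows from
$$\mathbb E\psi(W)\le\tau^{-c}\Big(\int_0^12y^{1-c}\,dy+\int_1^\infty py^{p-1-c}\,dy\Big).$$
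Put $\varepsilon=C_cn\tau^{-c}$. Then $n\pi(\tau)\le\varepsilon$ and
$$n\Lambda(\tau,a)\le a^2e^a\varepsilon\le ae^{2a}\varepsilon.$$
If $\varepsilon\le e^{-2}$, take $a=\frac12\log(1/\varepsilon)$ and $M=2d$. Condition (1) holds and $e^{-aM}=\varepsilon^d$. If $\varepsilon>e^{-2}$, the claimed bound is trivial.

For $c>2$, choose $p=2$, $\eta=(c-2)/2$, $M=\lceil cd/\eta\rceil$ and $a=1+\eta\log\tau$. In the stated range, $\tau\ge1$. A conditional version $Z$ satisfies
$$\mathbb E[Z^2e^{a\min(W,1)}]\le e\,\mathbb EZ^2+e^a\,\mathbb E[Z^2\,\mathbb I(|Z|>\tau/a)]\le C_c(1+a^{2\eta}\tau^{-\eta})\le C_c'.$$
Thus $\Lambda(\tau,a)\le C_c'a^2/\tau^2$, and (1) holds once $\tau$ exceeds a sufficiently large multiple of $\sqrt{n\log(en)}$. Finally, $e^{-aM}\le\tau^{-cd}$ and $\pi(\tau)\le\tau^{-c}/(c-1)$. $\square$

### A.5. Proof of Theorem 3.4

Put $\omega=M/n\le1/24$. A *path* consists of a set $R\subset[n]$ with $|R|\le2M$ and a set $J\subset[24M]$ of accepted offers with $|J|=|R|$. The number of paths is at most
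$$\Big(\frac{en}{2M}\Big)^{4M}\le\omega^{-5M}.$$

Fix a path. For each offer $i$ up to the last accepted one, let $\xi_i$ be the change in the partial mean that accepting $i$ would cause, after the earlier offers in $J$ have been placed. Given $X$ and the earlier spare observations, $\xi_i$ is an increment.

By (3), at least $11M$ of the $\xi_i$ are large with probability at most
$$2^{24M}(\omega e^{-a})^{11M}\le\omega^{5M}e^{-11aM}.$$
By (4) with $e^{3u}=1/\omega$,
$$\mathbb P\Big(\Big|\sum_{i\in J}\tilde\xi_i\Big|>30M\tau\Big)\le2e^{2aM-15M(a+u)}=2\omega^{5M}e^{-13aM}.$$
Hence, with probability at least $1-e^{-aM}$, neither event occurs on any path.

On this event, let one player veto every offer whose increment is large. Whatever the opponent does, the play follows some path, so this player never runs out of vetoes. No accepted increment is large, and the payoff lies within $30M\tau$ of $g([n]\setminus R)$. Both players have this strategy, so
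$$|V(R)-g([n]\setminus R)|\le30M\tau\quad\text{for all }|R|\le2M.$$

Intersect with the event of Lemma A.2, and let $R^*=[n]\setminus B$. Then
$$|V(R^*\cup R)-\bar f|\le50p^*M\tau\quad\text{for all }|R|\le M.$$
Choosing $R_1=R^*$ bounds $T_M$ from above. Answering any $R_1$ with $R_2=R^*$ bounds it from below. $\square$

### A.6. Proof of Corollary 3.5

With $j=m+1$, the integer $w$ in Theorem 3.1 is at most $2j$. When $m\ge24$, we use Theorem 3.4 with $M=\lfloor m/24\rfloor\in[j/48,j]$ and $\tau=t/(50p^*M)$.

(i) Put $\rho=t^p/(nj^{p-1})$. For $\rho\ge1$, apply Theorem 3.1 with $\tau=3t/j$ and a power of two $q\in[8\tau^p,16\tau^p)$. Then $8n/j\le q\le144\rho n/j$, so
$$\mathcal R_m(t;\mathcal M_p)\ge\tfrac14(1152\rho)^{-2j}.\tag{10}$$

For the upper bound, $\Lambda(\tau,a)\le ae^{2a}\tau^{-p}$ on $\mathcal M_p$. If $m\ge24$, choose $a$ so that $e^{2a}=M\tau^p/n\ge\rho/(50p^*)^p$. For large $C_p$ we have $a\ge\max(1,\frac14\log\rho)$, and Theorem 3.4 gives the bound $5\rho^{-M/4}$. If $m<24$, ignore the spare observations, and Theorem 3.3 gives the bound $C/\rho$. Constant prefactors are absorbed by taking $C_p$ large.

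(ii) For the lower bound, take $\tau=3t/j\ge\sqrt{n/j}$. Choose a power of two $q$ between $8e^{2\theta\tau^{1/\theta}}$ and twice that number. Since $\tau\le e^{\theta\tau^{1/\theta}}$, the conditions of Theorem 3.1 hold. It gives
$$\mathcal R_m(t;\mathcal H_h)\ge\tfrac14(8q)^{-2j}\ge\exp(-C_\theta' j\tau^{1/\theta}).$$

For the upper bound, take $p=2$ and $a=\tau^{1/\theta}/2$. A conditional version $Z$ satisfies $a\min(W,1)\le|Z|^{1/\theta}/2$, so $\Lambda(\tau,a)\le C_\theta'a^2/\tau^2$. Thus $a\ge1$ and (1) hold once $\tau$ exceeds a sufficiently large multiple of $(n/M)^{\theta/(2\theta-1)}$.

If $m\ge24$, Theorem 3.4 gives the bound $5\exp(-M\tau^{1/\theta}/2)$. If $m<24$, use Theorem 3.2 with no spare observations, $M=1$ and $\tau=t/C$. Lemma A.1 gives $n\pi(\tau)\le e^{-a}$, so the bound is $Ce^{-a}$. In both cases the exponent has the stated order. $\square$

### A.7. Proof of Corollary 3.6

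(i) We have $M\le4L$, so $24M\le\min(m,n)$. Condition (1) holds with $a=1$ and $\tau=(en/M)^{1/p}$. Theorem 3.4 gives failure probability at most $5e^{-M}\le\delta$, and
$$50p^*M\tau\le200p^*n^{1/p}L^{1-1/p}.$$

(ii) We may assume that $j=m+1\le L$. For $t=An^{1/p}L^{1-1/p}$ we have $1\le\rho\le A^2L/j$. By (10),
$$L\le\log4+2j\log(1152A^2L/j).$$
Dividing by $j$ shows that $L/j$ is bounded in terms of $A$. $\square$

## B. Proof of Theorem 4.1

Let $n=2v$ and
$$f(x)=\sigma^{-1}\sum_{i=v+1}^{2v}\ell((x_1,\dots,x_v),x_i).$$
For $k\le v$, Minkowski's inequality and the first assumption give $\|f_k(X)(x)\|_p\le1$. For $k>v$, the second assumption gives the same bound. Hence $(f,\mu)\in\mathcal M_p$, and $\mathrm{Risk}=\sigma\bar f/v$.

Take $T=\sigma T_M/v$ and apply Corollary 3.6(i). Since $T_M$ is positively homogeneous in $f$, the estimator $T$ does not depend on $\sigma$. $\square$
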